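# Separating Losses and Depths Using Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrepancy GAN trains its generator against the losses $\ell(h,h')$ of pairs of hypotheses, rather than against the hypotheses themselves. We determine how much the loss adds. Let the hypotheses be two-layer ReLU networks of unit norm on the Euclidean ball, in any dimension, and suppose that none of them separates two distributions by more than $\epsilon$. The largest possible discrepancy is then $\Theta(\epsilon\log(1/\epsilon))$ for the squared loss, but $\Theta(\log^{-3/2}(1/\epsilon))$ for the absolute loss. We give a two-sided estimate for every continuous loss of the form $\varphi(y-y')$, which identifies Gevrey regularity of order $3/2$ as the condition for a bound by a power of $\epsilon$. For Lipschitz losses, the exponent $3/2$ persists at every fixed depth. As a consequence, the dimension-free width that two layers need to approximate unit-norm networks to accuracy $\delta$ is $\exp(\Theta(\delta^{-2/3}))$ at depth three, and $\exp(\delta^{-2/3+o(1)})$ at every larger fixed depth.

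## 1 Introduction

A generative adversarial network (GAN) fits a generated distribution to real data by making the two look alike to a family of discriminators. When that family is a set $\mathcal H$ of neural networks, the resulting divergence is the *neural net distance* of Arora et al. (2017). Adlam, Cortes, Mohri and Zhang (2019) argued that the divergence should also reflect the loss $\ell$ of the task for which the samples are intended. Their DGAN and EDGAN algorithms therefore minimize the *discrepancy* of Mansour et al. (2009), whose discriminators are the functions $\ell(h,h')$ with $h,h'\in\mathcal H$. Their theory covers both the squared and the absolute loss, and their algorithms use the squared loss.

How much does the loss add? If a generator already fools every hypothesis to within $\epsilon$, how large can its discrepancy be? Since GANs operate in high dimension, we look for an answer that does not depend on the dimension.

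In this work, we answer the question for networks of bounded norm. The table gives the worst-case discrepancy when all two-layer ReLU networks are fooled to within $\epsilon$, with $L=\log(1/\epsilon)$.

| Hypotheses | Loss | Discrepancy |
|---|---|---|
| Two layers | squared | $\Theta(\epsilon L)$ |
| Two layers | absolute | $\Theta(L^{-3/2})$ |
| Two layers | $\lvert y-y'\rvert^q$, $q$ not an even integer | $\Theta(L^{-3q/2})$ |
| Any fixed depth $\ge2$ | worst Lipschitz loss | $L^{-3/2+o(1)}$ |

Thus, the squared loss adds one logarithm, while the absolute loss is exponentially harder to control. Further layers do not change the exponent.

Earlier comparisons of the neural net distance with the bounded Lipschitz metric have exponents of order $1/d$ in dimension $d$ (Zhang et al., 2018). Our question is closer to depth separation, because $|h-h'|$ is a three-layer network. Exponential separations between two and three layers were proved by Eldan and Shamir (2016) and Daniely (2017), and in terms of norm by Lee et al. (2017) and Parkinson et al. (2024). The closest result is that of Domingo-Enrich (2022). He constructs distributions that a three-layer network of polynomial size separates by $\Omega(d^{-2})$, while two-layer networks with polynomial weights separate them exponentially little. The existence of an exponential gap is therefore known, and our contribution is its exact order.

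In the other direction, Safran et al. (2019) showed that Lipschitz radial functions are easy for two layers at constant accuracy $\delta$. For deep networks, upper bounds have been obtained by replacing the activations with algebraic or trigonometric polynomials, one layer at a time (Goel et al., 2017; Venturi et al., 2022). The degrees multiply, so this method gives sizes $\exp(\delta^{-a})$ with an exponent $a\ge1$ that grows with the depth. We obtain $a=2/3$, up to logarithms, at every fixed depth, and we prove that this exponent is optimal.

Several of our tools are borrowed. Fourier representation and sampling of units go back to Barron (1993), and exponentiation of negative definite functions to Schoenberg (1938). Kothari and Meka (2015) match radial moments to obtain close projections. Our treatment of depth adapts the multilevel idea of Giles (2008), which Blanchet et al. (2025) use for nested expectations, together with rounded random projections as in Alon and Klartag (2017). The width lower bound adapts the approach of Konovalov et al. (2008) to radial functions.

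Section 2 states the comparison theorems, and Section 3 derives their consequences for training and for network size. Appendix A collects the tools, and Appendix B contains the proofs.

## 2 Discrepancy

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$ and let $\sigma(t)=\max(t,0)$. Our basic hypothesis set consists of two-layer networks of arbitrary finite width:
$$\mathcal H=\Big\{x\mapsto\sum_i a_i\sigma(w_i\cdot x+b_i):\ \sum_i|a_i|\le1,\ \|w_i\|+|b_i|\le1\Big\}.$$
It is convex and symmetric, and it contains the constants in $[-1,1]$. Its members are 1-Lipschitz and bounded by one.

For distributions $\mathbb P,\mathbb Q$ on $\mathcal X$, write $\mu(f)=\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f$. We consider losses $\ell(y,y')=\varphi(y-y')$ with $\varphi$ continuous and even. The neural net distance and the discrepancy are
$$\mathrm{nn}(\mathbb P,\mathbb Q)=\sup_{h\in\mathcal H}|\mu(h)|,\qquad \mathrm{disc}_\varphi(\mathbb P,\mathbb Q)=\sup_{h,h'\in\mathcal H}|\mu(\varphi(h-h'))|.$$
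We write $\mathrm{disc}_q$ when $\varphi(t)=|t|^q$. The contribution of the loss is measured by
$$\omega_\varphi(\epsilon)=\sup\{\mathrm{disc}_\varphi(\mathbb P,\mathbb Q):\ \mathrm{nn}(\mathbb P,\mathbb Q)\le\epsilon\},$$
where the supremum also ranges over $d$.

All results assume $0<\epsilon\le1/20$ and use $L=\log(1/\epsilon)$. The positive constants $c,C$ may change between occurrences and depend only on their subscripts.

### 2.1 Squared loss

The identity $4h=(h+1)^2-(h-1)^2$ gives
$$\mathrm{nn}\le\tfrac12\,\mathrm{disc}_2.\tag{1}$$
The reverse inequality fails by exactly one logarithm.

**Theorem 1.** *If $\varphi$ is a polynomial of degree at least two, then*
$$c_\varphi\,\epsilon L\le\omega_\varphi(\epsilon)\le C_\varphi\,\epsilon L.$$

The lower bound already holds in the plane. For two-layer hypotheses, squared-loss discrepancy and the neural net distance are thus nearly the same objective.

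### 2.2 General loss functions

Let $E_k(\varphi,I)$ be the error of best uniform approximation of $\varphi$ on an interval $I$ by polynomials of degree at most $k$. Define
$$\mathcal E_k(\varphi,R)=\sup\Big\{E_k(\varphi,I):\ I\subseteq[-R,R],\ |I|=\frac1{6\sqrt k}\Big\}.$$
Our main theorem reduces the comparison, in all dimensions at once, to this univariate quantity.

**Theorem 2.** *There are universal constants $c,C>0$ such that, for every $\varphi$ and with $M=\max_{[-3,3]}|\varphi|$,*
$$2\,\mathcal E_{\lceil CL\rceil}(\varphi,1)\ \le\ \omega_\varphi(\epsilon)\ \le\ 2\,\mathcal E_{\lceil cL\rceil}(\varphi,3)+CM\epsilon^c.$$

The upper bound rests on two things that a two-layer network of norm $e^{O(k)}$ can do. It can divide the ball into cells on which a given hypothesis varies by $O(k^{-1/2})$. On each cell, it can also evaluate a polynomial of degree $k$ in that hypothesis. Together, these resolve the loss at scale $k^{-3/2}$. The lower bound shows that no finer resolution is possible.

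A smooth function is *Gevrey of order $3/2$* on an interval if, for some $A$, it satisfies $|\varphi^{(n)}|\le A^{n+1}n^{3n/2}$ there for all $n\ge1$.

**Corollary 3.**

1. *If $\varphi(t)=|t|^q$ and $q>0$ is not an even integer, then $c_qL^{-3q/2}\le\omega_\varphi(\epsilon)\le C_qL^{-3q/2}$.*
2. *If $\varphi$ is 1-Lipschitz, then $\omega_\varphi(\epsilon)\le CL^{-3/2}$.*
3. *If $\varphi$ is Gevrey of order $3/2$ on $[-3,3]$, then $\omega_\varphi(\epsilon)=O(\epsilon^a)$ for some $a>0$. Conversely, such a bound implies that $\varphi$ is Gevrey of order $3/2$ on $(-1/2,1/2)$.*

Replacing $\mathcal H$ by $B\mathcal H$ amounts to replacing $\varphi$ by $\varphi(B\,\cdot)$ and $\epsilon$ by $\epsilon/B$. Hence a power bound holds for every norm budget $B$ if and only if the loss is Gevrey of order $3/2$ on every bounded interval. Infinite differentiability is not sufficient, and analyticity is not necessary.

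### 2.3 Deep hypothesis sets

Let $\mathcal N_1=\{x\mapsto w\cdot x+b:\|w\|\le1,\ b\in\mathbb R\}$, and define recursively
$$\mathcal N_{D+1}=\Big\{b+\sum_i a_i\sigma_i(f_i):\ b\in\mathbb R,\ \sum_i|a_i|\le1,\ f_i\in\mathcal N_D,\ \sigma_i\text{ 1-Lipschitz}\Big\}.$$
The widths are finite but arbitrary, and each unit may have its own activation. These sets are convex, symmetric and increasing in $D$, and $\mathcal H\subseteq\mathcal N_2$.

**Theorem 4.** *If $\mathrm{nn}(\mathbb P,\mathbb Q)\le\epsilon$, then every $f\in\mathcal N_D$ satisfies*
$$|\mu(f)|\le C_D\,L^{-3/2}(\log L)^D.$$
*In particular, for every 1-Lipschitz $\varphi$, the discrepancy with hypothesis set $\mathcal N_D$ is at most $C_DL^{-3/2}(\log L)^{D+1}$.*

The assumption still involves only two-layer ReLU networks. By Corollary 3, the exponent in the discrepancy bound is optimal for every $D\ge2$.

## 3 Algorithms

### 3.1 DGAN and EDGAN

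Let $\mathcal Q$ be any family of distributions on $\mathcal X$. For DGAN it is given by the generator's parameters, and for EDGAN by the mixtures of pre-trained generators. Let $\widehat{\mathbb P}_r$ be the empirical distribution of $m$ independent draws from the real distribution $\mathbb P_r$.

**Corollary 5.** *Suppose that $\widehat{\mathbb Q}$ minimizes $\mathrm{nn}(\widehat{\mathbb P}_r,\cdot)$ over $\mathcal Q$ to within $\eta$, and that*
$$\epsilon:=\tfrac12\inf_{\mathbb Q\in\mathcal Q}\mathrm{disc}_2(\mathbb P_r,\mathbb Q)+\eta+C\sqrt{\log(2/\delta)/m}\ \le\ 1/20.$$
*Then $\mathrm{disc}_2(\mathbb P_r,\widehat{\mathbb Q})\le C\epsilon L$ with probability at least $1-\delta$.*

*On the other hand, for every $\epsilon\le1/20$,*
$$cL^{-3/2}\le\sup\{\mathrm{disc}_1(\mathbb P,\mathbb Q):\mathrm{disc}_2(\mathbb P,\mathbb Q)\le\epsilon\}\le CL^{-3/2}.$$

The supremum defining $\mathrm{nn}$ can be restricted to single ReLU units. For squared-loss tasks, training against one unit is therefore optimal up to a logarithm and the sampling error.

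For absolute-loss tasks, the choice of training loss is critical. Take a nearly extremal pair in the second statement as the two generators of an ensemble, with $\mathbb P_r=\mathbb P$. Every mixture is then $\epsilon$-optimal for the squared loss, yet the absolute-loss discrepancy ranges from zero to order $L^{-3/2}$.

### 3.2 Size of the discriminator

Let $\mathcal H_3=\{\sum_i a_i\sigma(h_i):\sum_i|a_i|\le1,\ h_i\in\mathcal H\}\subseteq\mathcal N_3$. Let $W(\mathcal F,\delta)$ be the least $N$ such that, in every dimension, each $f\in\mathcal F$ is uniformly within $\delta$ on $\mathcal X$ of a linear combination of $N$ ReLU units. The weights of those units are unrestricted.

**Theorem 6.** *For all sufficiently small $\delta$,*
$$c\,\delta^{-2/3}\le\log W(\mathcal H_3,\delta)\le C\,\delta^{-2/3},$$
*and, for every $D\ge3$,*
$$c\,\delta^{-2/3}\le\log W(\mathcal N_D,\delta)\le C_D\,\delta^{-2/3}\log^{2D/3}(1/\delta).$$
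*The lower bounds hold even if each approximating unit has an arbitrary continuous activation.*

## 4 Conclusion

We determined how discrepancy compares with the neural net distance for two-layer networks, uniformly in the dimension. The answer is governed by local polynomial approximation of the loss. It supports the proposal of Adlam et al. to train with the downstream loss, and shows that the benefit is small for the squared loss and exponential for the absolute loss.

For deep networks, our bounds are sharp in the exponent but leave a power of $\log\log(1/\epsilon)$. Removing that factor and allowing the depth to grow remain open.

## References

- B. Adlam, C. Cortes, M. Mohri, N. Zhang. Learning GANs and ensembles using discrepancy. *NeurIPS*, 2019.
- N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
- S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.
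- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- J. Blanchet, Y. Hamoudi, M. Szegedy, G. Wang. Quantum speedup of non-linear Monte Carlo problems. 2025.
- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
- C. Domingo-Enrich. Depth and feature learning are provably beneficial for neural network discriminators. *COLT*, 2022.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.
- V. Konovalov, D. Leviatan, V. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. *J. Approx. Theory*, 2008.
- P. Kothari, R. Meka. Almost optimal pseudorandom generators for spherical caps. *STOC*, 2015.
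- H. Lee, R. Ge, T. Ma, A. Risteski, S. Arora. On the ability of neural nets to express distributions. *COLT*, 2017.
- Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.
- S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.
- P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.*, 1998.
- I. Safran, R. Eldan, O. Shamir. Depth separations in neural networks: what is actually being separated? *COLT*, 2019.
- I. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.
- A. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
- L. Venturi, S. Jelassi, T. Ozuch, J. Bruna. Depth separation beyond radial functions. *JMLR*, 2022.
- P. Zhang, Q. Liu, D. Zhou, T. Xu, X. He. On the discrimination-generalization tradeoff in GANs. *ICLR*, 2018.

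## A Polynomials and Waves

### A.1 Polynomials

We use three classical facts, due to Jackson and Bernstein (see Timan, 1963).

**(F1)** If $\varphi^{(j)}$ is $\alpha$-Hölder with constant $K$ on $I$, where $0<\alpha\le1$, then $E_k(\varphi,I)\le C_jK(|I|/k)^{j+\alpha}$ for $k>j$. An 8-periodic 1-Lipschitz function is within $C/k$ of its convolution with the Jackson kernel, which is a probability density and a trigonometric polynomial of degree at most $k$.

**(F2)** If $q>0$ is not an even integer, then $E_k(|t|^q,[-1,1])\ge c_qk^{-q}$ for $k\ge1$.

**(F3)** If $\deg p\le k$ and $|p|\le1$ on $[-1,1]$, then $|p(\zeta)|\le(2|\zeta|+1)^k$ for $\zeta\in\mathbb C$, and $|p^{(n)}|\le(Ck)^n$ on $[-1/2,1/2]$.

We also use the ridge decomposition on the ball (Petrushev, 1998). Give the ball and the sphere their uniform probability measures, with $d\ge3$. Let $\mathcal V_n\subset L_2(\mathcal X)$ consist of the polynomials of degree at most $n$ that are orthogonal to all polynomials of degree less than $n$. Let $G_n$ be the Gegenbauer polynomial $C_n^{(d/2)}$.

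**(F4)** For a unit vector $w$, the projection onto $\mathcal V_n$ of a square-integrable function of $w\cdot x$ is a multiple of $G_n(w\cdot x)\in\mathcal V_n$. The map sending $u\in\mathcal V_n$ to $w\mapsto\langle u,G_n(w\cdot x)\rangle$ is, up to a constant factor, an isometry onto the homogeneous polynomials of degree $n$ in $L_2(S^{d-1})$.

### A.2 Waves

Call $U$ a *wave of order $K$* if $U(x)=\mathbb E[\zeta e^{i\xi\cdot x}]$ for a random pair $(\zeta,\xi)\in\mathbb C\times\mathbb R^d$ with $|\zeta|\le1$ and $\mathbb E\|\xi\|^{1/2}\le K$. Translation preserves the order. Orders add under multiplication, since $\|\cdot\|^{1/2}$ is subadditive.

Let $\Lambda(t)=\max(1-|t|,0)$. Let $\tau$ be the 4-periodic function equal to $t$ on $[-1,1]$ and to $2-t$ on $[1,3]$. Then
$$\Lambda(t)=\int e^{ist}\frac{1-\cos s}{\pi s^2}\,ds,\qquad \tau(t+1)=\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac{\cos(\pi jt/2)}{j^2}.$$
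In both formulas the weights are nonnegative with total mass one. Thus $\Lambda(w\cdot x+b)$ and $\tau(w\cdot x+b)$ are waves of order $C\|w\|^{1/2}$. We also have $\sum_{n\in\mathbb Z}\Lambda(t-n)=1$ and $\sum_{n\in\mathbb Z}n\Lambda(t-n)=t$.

**Lemma 7.** *Suppose that $\mathrm{nn}(\mathbb P,\mathbb Q)\le\epsilon$. If $\|w\|+|b|\le s$ and $\phi\in C^2(\mathbb R;\mathbb C)$, then*
$$|\mu(\phi(w\cdot x+b))|\le2s\epsilon\Big(|\phi'(-s)|+\int_{-s}^s|\phi''|\Big).$$
*Every wave $U$ of order $K$ satisfies $|\mu(U)|\le C(1+K)\epsilon^{1/4}$.*

*Proof.* On $[-s,s]$, Taylor's formula reads
$$\phi(t)=\phi(-s)+\phi'(-s)\sigma(t+s)+\int_{-s}^s\phi''(u)\sigma(t-u)\,du.$$
For $|u|\le s$, the function $\sigma(w\cdot x+b-u)$ belongs to $2s\mathcal H$. This proves the first claim. In particular,
$$|\mu(e^{i\xi\cdot x})|\le\min\{2,\ 4\epsilon(1+\|\xi\|)^2\}\le C\epsilon^{1/4}(1+\|\xi\|^{1/2}).$$
Taking expectations proves the second claim. ∎

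## B Proofs

### B.1 Polynomial losses

**Theorem 1.** *For a polynomial $\varphi$ of degree at least two, $\omega_\varphi(\epsilon)$ is of order $\epsilon L$.*

*Proof. Upper bound.* Expanding $\varphi(h-h')$ gives a combination of products $\prod_{j=1}^q\sigma(y_j)$, with total absolute coefficient at most $C_\varphi$. Here $q\le\deg\varphi$, and $y_j=w_j\cdot x+b_j$ with $\|w_j\|+|b_j|\le1$.

Extend $\sigma$ from $[-2,2]$ to a continuous, compactly supported, piecewise linear function. Fourier inversion gives $\sigma(t)=\int e^{ist}\gamma(s)\,ds$ for $|t|\le2$, where $|\gamma(s)|\le C/(1+s^2)$.

Choose a smooth $\kappa$ supported in $[1,2]$ with $\int u^q\kappa(u)\,du=1$, and put $\phi(t)=\int e^{iut}\kappa(u)\,du$. By homogeneity,
$$\prod_j\sigma(y_j)=\int\kappa(u)\prod_j\sigma(uy_j)\,du=\int_{\mathbb R^q}\phi(s\cdot y)\prod_j\gamma(s_j)\,ds.$$
Since $\phi$ is a Schwartz function, Lemma 7 gives
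$$|\mu(\phi(s\cdot y))|\le C_q\min\{1,\epsilon\|s\|_1\}\le C_q\sum_j\min\{1,\epsilon|s_j|\}.$$
The bound follows from $\int\min\{1,\epsilon|s|\}(1+s^2)^{-1}ds\le C\epsilon L$.

*Lower bound.* Let $J=\lfloor\log_2(1/\epsilon)\rfloor$, and let $\nu$ have density $\operatorname{sgn}(t)$ on $[-1/2,1/2]$. The signed measure
$$\mu=\frac\epsilon8\sum_{m=1}^J2^m(\delta_{-2^{-m}}-2\delta_0+\delta_{2^{-m}})\otimes\nu$$
is supported in the unit disc, has mass zero, and has total variation at most one. It is therefore of the form $\mathbb P-\mathbb Q$.

For a unit $\sigma(w_1x_1+w_2x_2+b)$, the $m$-th second difference in $x_1$ is the tent function $\sigma(2^{-m}|w_1|-|w_2x_2+b|)$. Its $\nu$-integral vanishes if $w_1w_2=0$. Otherwise, the Lipschitz constant and the area of the tent bound that integral by
$$\min\{|w_2|,\ 4^{-m}w_1^2/|w_2|\}.$$
With $u_m=2^m|w_2/w_1|$, the $\mu$-integral of the unit is thus at most $\frac\epsilon8\sum_m\min\{u_m,u_m^{-1}\}\le\epsilon/2$ in absolute value. Hence $\mathrm{nn}\le\epsilon$.

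On the other hand, $\mu(\sigma(x_1)\sigma(x_2))=\epsilon J/64$. One of the two functions $g=\sigma(x_1)\pm\sigma(x_2)$ therefore satisfies $|\mu(g^2)|\ge\epsilon J/32$.

Choose $t\in[-1,1]$ with $\varphi''(t)\ne0$. For $|s|\le1/2$, we have $t+sg\in2\mathcal H=\mathcal H-\mathcal H$. The polynomial $s\mapsto\mu(\varphi(t+sg))$ is then bounded by $\mathrm{disc}_\varphi$ on that interval. Its quadratic coefficient, $\varphi''(t)\mu(g^2)/2$, is consequently at most $C_\varphi\,\mathrm{disc}_\varphi$ in absolute value. ∎

### B.2 General losses

**Theorem 2.** $2\mathcal E_{\lceil CL\rceil}(\varphi,1)\le\omega_\varphi(\epsilon)\le2\mathcal E_{\lceil cL\rceil}(\varphi,3)+CM\epsilon^c$.

*Proof of the upper bound.* Fix $k\ge1$, and set $\rho=1/(12\sqrt k)$ and $r=72^2k$. Write
$$f=h-h'=\sum_i a_i\sigma(w_i\cdot x+b_i),\qquad \psi(y)=\sum_i|a_i||w_i\cdot y|,$$
where $\sum_i|a_i|\le2$. We regard $f$ as defined on all of $\mathbb R^d$, so that $|f(z+y)-f(z)|\le\psi(y)$ everywhere.

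*Step 1: a partition into $e^{O(k)}$ cells.* The matrix $\Sigma=\frac12\sum_i|a_i|w_iw_i^\top$ has trace at most one, and $\psi(y)\le2(y^\top\Sigma y)^{1/2}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $e_j$ its eigenvectors, padded with zeros if necessary. For $n\in\mathbb Z^r$, put
$$\chi_n(x)=\prod_{j=1}^r\Lambda\big(r\sqrt{\lambda_j}\,e_j\cdot x-n_j\big).$$
These functions are waves of order $Cr^{3/2}$, and they form a partition of unity. Call $\{x\in\mathcal X:\chi_n(x)>0\}$ the *cell* of $n$.

By Cauchy–Schwarz, $\sum_j\sqrt{\lambda_j}|e_j\cdot x|\le1$ on $\mathcal X$. A nonempty cell therefore has $\|n\|_1\le2r$, and there are at most $2^r\binom{3r}{r}\le16^r$ such cells. If $x,z$ lie in the same cell and $y=x-z$, then
$$y^\top\Sigma y\le r(2/r)^2+4\lambda_{r+1}\le8/r,\qquad\text{so}\qquad\psi(y)\le6/\sqrt r=\rho.\tag{2}$$

*Step 2: three characteristic functions.* Fix a nonempty cell and a point $z$ in it. Let $f_e$ and $f_o$ be the even and odd parts of $y\mapsto f(z+y)-f(z)$. Define
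$$\theta_0=\psi,\qquad\theta_1=\psi+f_e,\qquad\theta_2=\psi-if_o,\qquad U_j=e^{-\theta_j/(8\rho)}.$$
Then $\operatorname{Re}\theta_j\ge0$ and $|\theta_j|\le2\psi$. We claim that each $U_j$ is a wave of order $C\rho^{-1/2}$.

The identity $|t|=\int(1-\cos st)\,\frac{ds}{\pi s^2}$ gives
$$\sigma(\beta+t)-\sigma(\beta)=\frac t2+\frac12\int\big[\cos\beta s\,(1-\cos st)+\sin\beta s\,\sin st\big]\frac{ds}{\pi s^2}.$$
Apply this with $\beta=w_i\cdot z+b_i$ and $t=w_i\cdot y$. The contribution of unit $i$ to $\theta_j$ is $|a_i|$ times an expression
$$i\alpha t+\lim_{\eta\downarrow0}\int_{|s|>\eta}(1-e^{ist})\,m(s)\frac{ds}{\pi s^2},\qquad\alpha\in\mathbb R.$$
Here $m(s)$ equals $1$, $1\pm\frac12\cos\beta s$ or $1\pm\frac12\sin\beta s$ for $j=0,1,2$ respectively, the sign being that of $a_i$.

In each case $m\ge0$. Before the limit is taken, the expression is thus the exponent of a shifted compound Poisson law. By Lévy's continuity theorem, $U_j$ is the characteristic function of a random vector $\xi$. For a standard Gaussian vector $Z$ and $t>0$,
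$$\mathbb E\big[1-e^{-t^2\|\xi\|^2/2}\big]=\mathbb E[1-U_j(tZ)]\le\frac{\mathbb E\psi(tZ)}{4\rho}\le\frac t{2\rho}.$$
Taking $t=1/R$ gives $\Pr(\|\xi\|>R)\le C/(\rho R)$, which proves the claim.

*Step 3: recovering the loss on a cell.* Put $v_j=1-U_j(x-z)$. By (2), both $|\theta_j|/(8\rho)$ and $|v_j|$ are at most $1/4$ on the cell. Since $f_e+f_o=\theta_1+i\theta_2-(1+i)\theta_0$, we have $f(x)=f(z)+8\rho T(v)$ there, where
$$T(v)=(1+i)\log(1-v_0)-\log(1-v_1)-i\log(1-v_2).$$

Let $p$ be a best approximation of degree at most $k$ to $\varphi$ on $[f(z)-\rho,f(z)+\rho]$. This interval lies in $[-3,3]$ and contains the values of $f$ on the cell. On it, $|p|\le2M$ and $|p-\varphi|\le\mathcal E_k(\varphi,3)$.

On the complex polydisc $\max_j|v_j|\le1/2$, we have $8|T(v)|\le8(2+\sqrt2)\log2<19$. By (F3), the holomorphic function
$$\Phi(v)=p\big(f(z)+8\rho T(v)\big)$$
is bounded there by $2M\cdot40^k$. By Cauchy's estimate, its homogeneous part of degree $l$ is at most $2M\cdot40^k2^{-l}$ when $\max_j|v_j|\le1/4$. Its Taylor polynomial $\Phi_n$ of total degree $7k$ therefore approximates $p(f)$ on the cell to within
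$$2M(40/128)^k\le2Me^{-k}.$$

The polynomial $\Phi_n$ has at most $(7k+1)^3$ monomials, with coefficients bounded by $2M\cdot40^k2^{7k}$. Each monomial expands into at most $2^{7k}$ signed products of at most $7k$ of the waves $U_j(x-z)$.

*Step 4: summing over the cells.* The function $g=\sum_n\chi_n\Phi_n$ is within $\mathcal E_k(\varphi,3)+2Me^{-k}$ of $\varphi(f)$ on $\mathcal X$. It is a combination of waves of order $Ck^{3/2}$, with total absolute coefficient at most $MC^k$. Lemma 7 yields a universal $C_1\ge e$ such that
$$|\mu(\varphi(f))|\le2\mathcal E_k(\varphi,3)+4Me^{-k}+MC_1^k\epsilon^{1/4}.$$
Take $k=\lceil cL\rceil$ with $c=1/(8\log C_1)$. ∎

*Proof of the lower bound.* We show that, for a universal $C_0$ and all $k\ge3$,
$$\omega_\varphi(C_0e^{-k/128})\ge2\mathcal E_k(\varphi,1).\tag{3}$$
The stated bound follows because $\omega_\varphi$ is nondecreasing.

Work in dimension $d=k$, and let $V$ be uniform on the sphere. Writing a standard Gaussian vector as $Z=\|Z\|V$ gives $\mathbb E\sigma(V_1)\ge(2\pi d)^{-1/2}$. Since $\mathbb E\sigma(V\cdot x)=\|x\|\,\mathbb E\sigma(V_1)$,
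$$\|x\|/\sqrt{2\pi d}\quad\text{belongs to the uniform closure of }\mathcal H.\tag{4}$$

Let $I=[t_0,t_0+l]\subseteq[-1,1]$ with $l=1/(6\sqrt k)$, and put $f(x)=t_0+l(2\|x\|-1)$. We have $|t_0-l|+2l\sqrt{2\pi k}<2$, so $f$ lies in the closure of $\mathcal H-\mathcal H$. It maps the radii in $[1/2,1]$ affinely onto $I$.

By Hahn–Banach, there are two probability laws for a radius $R\in[1/2,1]$ whose first $k$ moments agree and whose expectations of $\varphi(t_0+l(2R-1))$ differ by $2E_k(\varphi,I)$. Let $\mathbb P,\mathbb Q$ be the corresponding laws of $RV$, with $R$ independent of $V$. Then $\mathrm{disc}_\varphi(\mathbb P,\mathbb Q)\ge2E_k(\varphi,I)$.

To bound $\mathrm{nn}$, it suffices by rotation invariance to consider functions $u(x_1)$ with $|u|\le1$. For a fixed radius $R$, the expectation $\mathbb E u(RV_1)$ is within $\Pr(|V_1|>1/8)\le2e^{-k/128}$ of
$$A(R)=\frac{\gamma_k}R\int_{-1/8}^{1/8}u(t)(1-t^2/R^2)^{(k-3)/2}\,dt,$$
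where $\gamma_k\le\sqrt k$ normalizes the density of $V_1$.

On the complex disc $|R-3/4|\le1/2$, we have $|t^2/R^2|\le1/4$. Hence $A$ is holomorphic there and bounded by $\sqrt k(5/4)^{k/2}$. Its Taylor polynomial of degree $k$ at $3/4$ has error at most $\sqrt k(5/4)^{k/2}2^{-k}$ on $[1/2,1]$. Because the moments agree,
$$\mathrm{nn}(\mathbb P,\mathbb Q)\le4e^{-k/128}+2\sqrt k(\sqrt5/4)^k\le C_0e^{-k/128}.\qquad∎$$

*Proof of Corollary 3.* The upper bounds are trivial for bounded $L$, so we may assume that $L$ is large when proving them.

For part 1, the derivative of $|t|^q$ of order $j=\lceil q\rceil-1$ is $(q-j)$-Hölder. Thus (F1) gives $\mathcal E_k(\varphi,3)\le C_qk^{-3q/2}$. Applying (F2) on an interval centered at zero gives $\mathcal E_k(\varphi,1)\ge c_qk^{-3q/2}$. Part 2 follows from (F1) in the same way, after subtracting $\varphi(0)$.

For part 3, suppose that the Gevrey bound holds with $A\ge1$. Taylor's theorem gives $\mathcal E_k(\varphi,3)\le A(eA\sqrt{n/k})^n$ for $1\le n\le k$. For large $k$, the choice $n=\lfloor k/(e^2A)^2\rfloor$ makes this at most $Ae^{-n}$. Theorem 2 then gives a power bound.

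Conversely, a power bound and (3) imply that $\mathcal E_k(\varphi,1)$ decays exponentially. Fix $|t|\le1/2$. For $k\ge3$, let $p_k$ be a best approximation of degree at most $k$ on the interval $I_k$ of length $1/(6\sqrt k)$ centered at $t$, and set $p_2=0$. Then $|\varphi-p_k|$ and $|p_k-p_{k-1}|$ are at most $Ae^{-ak}$ on $I_k$, with $A,a>0$ independent of $t$.

Fix $n$, let $\Delta_s^n$ be the $n$-th forward difference with step $s$, and put $K=\lceil1/s\rceil$. For small $s$, the interval $[t,t+ns]$ lies in the middle half of $I_K$. Telescoping and applying (F3) gives
$$s^{-n}|\Delta_s^n\varphi(t)|\le A\sum_{k=3}^K(Ck^{3/2})^ne^{-ak}+(2/s)^nAe^{-a/s}.$$
The first term is at most $A_1^{n+1}n^{3n/2}$, with $A_1$ independent of $n$, $s$ and $t$. The second tends to zero with $s$. Hence the $n$-th distributional derivative of $\varphi$ is bounded by $A_1^{n+1}n^{3n/2}$ on $(-1/2,1/2)$ for every $n$. ∎

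### B.3 Deep networks

The *size* of a multivariate polynomial is the larger of its degree and the logarithm of the sum of the absolute values of its coefficients.

On a cube $[-1,1]^N$, let $\mathcal M_0$ consist of the linear forms whose coefficients have $\ell_1$ norm at most one. Let $\mathcal M_{j+1}$ be the symmetric convex hull of the functions $\phi(f)$, where $f\in\mathcal M_j$, $\phi$ is 1-Lipschitz, and $\phi(0)=0$. All these functions are bounded by one. The next lemma shows that each layer costs only a logarithmic factor in size.

**Lemma 8.** *For every $j$ there is $A_j\ge1$, independent of $N$, with the following property. For each $f\in\mathcal M_j$ and each integer $m\ge1$, some real polynomial of size at most $A_j2^mm^j$ is uniformly within $2^{-m}$ of $f$.*

*Proof.* The case $j=0$ is immediate. Polynomials of size at most a given number form a symmetric convex set. For the induction step, it therefore suffices to approximate $\phi(f)$ with $f\in\mathcal M_j$.

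Let $p_l$ approximate $f$ within $2^{-l}$ with size at most $S_l=A_j2^ll^j$, and set $p_0=0$. The differences $q_l=p_l-p_{l-1}$ satisfy $|q_l|\le3\cdot2^{-l}$ on the cube.

Extend $\phi$ from $[-2,2]$ by reflection to an 8-periodic function. By (F1), it is within $C2^{-m}$ of a finite sum $\sum_\lambda c_\lambda e^{i\lambda t}$ with $|\lambda|\le2^m$. Parseval's identity for $\phi'$ and Cauchy–Schwarz give $\sum_\lambda|c_\lambda|\le C$.

In the factorization
$$e^{i\lambda p_m}=\prod_{l=1}^m e^{i\lambda q_l},$$
replace the $l$-th factor by the first $N_l=24\cdot2^{m-l}+2m$ terms of its exponential series. The number $\lambda q_l$ is real and at most $N_l/8$ in absolute value, so the error is at most $(e/8)^{N_l}\le e^{-2m}$. Each exact factor has modulus one. The error in the product is thus at most $(1+e^{-2m})^m-1\le2^{-m}$.

The $l$-th replacement has degree at most $N_lS_l$. The sum of the absolute values of its coefficients is at most
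$$\sum_{n<N_l}\frac{(2^{m+1}e^{S_l})^n}{n!}\le(2^{l+1}e^{S_l})^{N_l}\exp(2^{m-l})\le e^{3N_lS_l}.$$
The product therefore has size at most $3\sum_lN_lS_l\le84A_j2^mm^{j+1}$.

Summing over $\lambda$ and taking real parts approximates $\phi(f)$ within $C2^{-m}$, and increases the size by at most a constant. Replacing $m$ by $m$ plus a constant completes the induction. ∎

**Theorem 4.** *If $\mathrm{nn}\le\epsilon$ and $f\in\mathcal N_D$, then $|\mu(f)|\le C_DL^{-3/2}(\log L)^D$.*

*Proof.* Since $f$ is 1-Lipschitz, $|\mu(f)|\le2$. We may therefore assume that $L$ is large in terms of $D$. We may also assume $f(0)=0$.

By induction on $D$, we can write $f(x)=F(w_1\cdot x,\dots,w_N\cdot x)$ with $\|w_i\|\le1$ and
$$|F(u)-F(u')|\le\sum_i\pi_i|u_i-u_i'|,\qquad\pi_i\ge0,\quad\sum_i\pi_i\le1.\tag{5}$$
Moreover, for every $u$ and every $\rho>0$, the function
$$F_u(v)=\big(F(u+\rho v)-F(u)\big)/\rho$$
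belongs to $\mathcal M_{D-1}$. Indeed, this operation replaces each activation $\sigma_i$ by a function $t\mapsto(\sigma_i(\beta+\rho t)-\sigma_i(\beta))/\rho$.

*Step 1: reducing the dimension.* Let $\Pi$ project onto the top $\lceil L^3\rceil$ eigenvectors of $\sum_i\pi_iw_iw_i^\top$. This matrix has trace at most one, so (5) gives $|f(x)-f(\Pi x)|\le L^{-3/2}$ on $\mathcal X$. Projecting both distributions does not increase $\mathrm{nn}$. We may thus assume $d\le\lceil L^3\rceil$.

*Step 2: a random partition.* Put $r=\lfloor L/(40\log L)\rfloor$, and draw $s_1,\dots,s_r$ independently and uniformly from $\{\pm1\}^d$. For $n\in\mathbb Z^r$, define
$$\chi_n(x)=\prod_{j=1}^r\Lambda(s_j\cdot x-n_j),\qquad z_n=\frac1r\sum_jn_js_j.$$
At most $(2\sqrt d+3)^r\le e^{L/20}$ of the functions $\chi_n$ are nonzero somewhere on $\mathcal X$. For those indices, $|f(z_n)|\le\|z_n\|\le2d$.

Fix $x\in\mathcal X$ and, given the $s_j$, draw $n$ with probability $\chi_n(x)$. For $\|w\|\le1$, the variables $n_j(w\cdot s_j)$ are independent with mean $w\cdot x$. Since $|n_j|\le|s_j\cdot x|+1$, each is a product of two subgaussian variables, and so has universally bounded subexponential norm.

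Bernstein's inequality gives $\Pr(|w\cdot(x-z_n)|>\rho)\le2e^{-cr\rho^2}$ for $\rho\le1$. Take $\rho=C\log L/\sqrt L$ with $C$ sufficiently large. By Cauchy–Schwarz,
$$\mathbb E\big[|w\cdot(x-z_n)|\,\mathbf 1_{\{|w\cdot(x-z_n)|>\rho\}}\big]\le L^{-2}.\tag{6}$$

*Step 3: local approximation.* Put $u_n=(w_i\cdot z_n)_i$ and
$$v_n(x)=\big(\tau(w_i\cdot(x-z_n)/\rho)\big)_i\in[-1,1]^N.$$
Let $m$ be the largest integer with $A_{D-1}2^mm^{D-1}\le L/20$. Lemma 8 provides a polynomial $p_n$ of size at most $L/20$ that approximates $F_{u_n}$ on the cube within
$$2^{-m}\le C_D(\log L)^{D-1}/L.$$
Define
$$g(x)=\mathbb E_s\sum_n\chi_n(x)\big[f(z_n)+\rho\,p_n(v_n(x))\big].$$
The bracket is within $\rho2^{-m}$ of $F(u_n+\rho v_n(x))$. Also, $|\rho\tau(t/\rho)-t|\le2|t|\mathbf 1_{\{|t|>\rho\}}$. By (5) and (6),
$$\sup_{\mathcal X}|f-g|\le\rho2^{-m}+2L^{-2}\le C_DL^{-3/2}(\log L)^D.$$

Expanding the polynomials writes $g$ as a combination of waves of order $C(rd^{1/4}+L\rho^{-1/2})\le CL^2$. The total absolute coefficient is at most $e^{L/20}(2d+e^{L/20})$. Lemma 7 gives $|\mu(g)|\le CL^5e^{L/10-L/4}\le L^{-2}$, which proves the bound on $\mu(f)$.

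For the discrepancy, note that $(h-h')/2\in\mathcal N_D$ whenever $h,h'\in\mathcal N_D$. Thus $\varphi(h-h')\in2\mathcal N_{D+1}$. ∎

### B.4 Training and width

*Proof of Corollary 5.* Symmetrization, the contraction lemma and McDiarmid's inequality give $\mathrm{nn}(\mathbb P_r,\widehat{\mathbb P}_r)\le C\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta$. The triangle inequality and (1) then give $\mathrm{nn}(\mathbb P_r,\widehat{\mathbb Q})\le\epsilon$, and Theorem 1 applies.

For the second statement, $\mathrm{disc}_2\le\epsilon$ implies $\mathrm{nn}\le\epsilon$ by (1). Conversely, $\mathrm{nn}\le c\epsilon^2$ implies $\mathrm{disc}_2\le\epsilon$ by Theorem 1. Now apply Corollary 3 with $q=1$. ∎

**Theorem 6.** *$\log W(\mathcal H_3,\delta)$ is of order $\delta^{-2/3}$. The same holds for $\mathcal N_D$, $D\ge3$, up to a factor $C_D\log^{2D/3}(1/\delta)$.*

*Proof. Upper bounds.* Choose $\epsilon$ so that $\mathrm{nn}\le\epsilon$ implies $|\mu(f)|\le\delta/2$. For $f\in\mathcal H_3$, the identity $\sigma(h)=(h+|h|)/2$ and Corollary 3 allow $L=C\delta^{-2/3}$. For $f\in\mathcal N_D$, Theorem 4 allows $L=C_D\delta^{-2/3}\log^{2D/3}(1/\delta)$.

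Put $B=2/\epsilon$. Since $|\mu(f)|\le2$ always, Hahn–Banach duality gives
$$\inf_{g\in B\mathcal H+\mathbb R}\|f-g\|_\infty=\tfrac12\sup_{\mathbb P,\mathbb Q}\big[\mu(f)-B\,\mathrm{nn}(\mathbb P,\mathbb Q)\big]\le\delta/4.$$
Choose $g$ within $\delta/2$ of $f$. Replace its sum of units by an unbiased average of $N$ independently sampled units, drawn in proportion to their absolute coefficients. By symmetrization and contraction, the expected uniform error is at most $8B/\sqrt N$. Hence $N=O(B^2/\delta^2)$ units suffice, including one for the constant.

*Lower bound.* Let $d\ge3$. By (4), the function
$$f(x)=\sigma(\|x\|-3/4)/(6\sqrt d)$$
lies in the closure of $\mathcal H_3$. Suppose that $\|f-g\|_\infty\le2\delta$, where $g=\sum_{j=1}^N\phi_j(w_j\cdot x)$ with continuous $\phi_j$ and unit vectors $w_j$. For small $\delta$, we have $\|g\|_2\le1$. The rotational average $\bar g$ is also within $2\delta$ of $f$.

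We first show that $\bar g$ is close to a polynomial. Let $g_n$ be the component of $g$ in $\mathcal V_n$. By (F4), it lies in the span of the functions $G_n(w_j\cdot x)$. Normalize the map in (F4) to be an isometry. It commutes with rotations, so radial functions correspond to constants. Thus $\mathcal V_n$ has no radial part when $n$ is odd. When $n=2m$, its radial part is spanned by the unit vector $u$ corresponding to the constant 1.

The homogeneous polynomials of degree $m$ form a space of dimension $K_m=\binom{m+d-1}m$. Let $(q_l)$ be an $L_2(S^{d-1})$-orthonormal basis of those that vanish at every $w_j$, and put $q=K_m^{-1}\sum_lq_l^2$. For an orthonormal basis of the whole space, the sum of squares equals $K_m$ on the sphere, by rotation invariance. Hence
$$0\le q\le1,\qquad\int q\ge1-N/K_m,\qquad\|1-q\|_2^2\le N/K_m.$$
Since $q(w_j)=0$ for every $j$, the element of $\mathcal V_{2m}$ corresponding to $q$ is orthogonal to $g_{2m}$. Therefore
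$$|\langle g_{2m},u\rangle|^2\le(N/K_m)\|g_{2m}\|_2^2.$$

Sum over $m\ge d$, using $K_m\ge K_d\ge4^d/(4d)$. We obtain $\bar g=p+e$, where $p$ is a polynomial in the radius of degree less than $2d$, and $\|e\|_2^2\le4dN4^{-d}$. The radius has density at least $2^{-d}$ on $[1/2,1]$, so
$$\int_{1/2}^1e(R)^2\,dR\le4dN2^{-d}.$$

Assume $\delta\le1/8$, and average the radial profiles over $[R,R+\delta]$. This does not increase the degree of $p$, and it changes $f$ by at most $\delta$. By (F2) and Cauchy–Schwarz, there is a universal $c_1>0$ such that
$$c_1d^{-3/2}\le E_{2d}\big(f,[5/8,7/8]\big)\le3\delta+\sqrt{4dN2^{-d}/\delta}.$$
Take $d=\lfloor(c_1/(4\delta))^{2/3}\rfloor$. Then $N\ge\delta^32^d/(4d)\ge\exp(c\delta^{-2/3})$ for all sufficiently small $\delta$. Since $\mathcal H_3\subseteq\mathcal N_D$ for $D\ge3$, this proves both lower bounds. ∎
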